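# Exact Minimax Guarantees for Primal-Dual Resource Allocation under Static Impersonation Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator who allocates shared resources through prices depends on demand reports that an attacker may forge. For a fixed, unknown fraction $\alpha<1/2$ of compromised uplinks, Turan, Uribe, Wai and Alizadeh showed that a median-based primal-dual method reaches a dimension-dependent neighborhood of a regularized saddle point. We determine the best worst-case guarantees in their model. Our coordinator replaces the median by an energy test on the consecutive reports of each agent. For every $\alpha<1$ and every attack, the iterates then converge to a point at an accelerated linear rate. The limit lies within a dimension-free radius of the saddle point. When exactly an $\alpha\le1/2$ fraction is compromised, this radius equals the minimax error for affine constraints, and it has the optimal leading constant for smooth convex constraints. We also treat the unregularized robust problem. We find in closed form the largest fraction of the optimal welfare that an always-feasible protocol can guarantee, and we give a protocol that attains it.

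## I. Introduction

Congestion control, demand response and electric vehicle (EV) charging all divide a limited resource among agents whose costs are private. Primal-dual methods [2] do this through a simple exchange: a coordinator announces a price, and the agents report their demands. Forged reports distort the price for everyone, and can make the system oscillate or overload.

Turan, Uribe, Wai and Alizadeh [1] studied *static impersonation*, in which an attacker permanently controls some of the uplinks. Their main theorem bounds the asymptotic distance from the iterates to the saddle point of a tightened and regularized problem. It does not say whether the iterates settle, whether the distance is necessary, or whether the allocation is feasible. This paper answers the three questions.

- **Convergence.** We force the iterates to converge under any attack on any fraction $\alpha<1$ of the uplinks. The number of rounds is linear in the condition number, where the bound of [1] is quadratic. The agents keep their projected gradient updates (Theorem 1).
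- **Optimal radius.** With $T$ constraints in dimension $d$, we shrink the radius of [1] by a factor of order at least $\sqrt{Td/(1-2\alpha)}$ for small regularization. Lower bounds for arbitrary protocols match the new radius, including its constant (Theorem 2).
- **Optimal safe allocation.** For every constraint system under which zero allocation is safe, we determine the optimal welfare ratio of protocols that are feasible in every round (Theorem 3).

**Related work:** The closest results are [1] and its conference version [3]. Wang et al. treat decentralized [4] and online [5] allocation by robust aggregation of dual variables. They obtain neighborhoods of the optimum in the first case, and linear regret and cumulative constraint violation in the second. Safe pricing [6] keeps every iterate feasible, but assumes that demand is observed faithfully.

For Byzantine learning of one shared parameter, errors that are optimal up to constants are known [7], [8], as are accelerated methods [9] and methods for variational inequalities [10]. Those results involve neither individual allocations nor a constraint shared with the attacked agents. Our lower bounds use the standard indistinguishability argument found there. The worst-case value collected from non-Byzantine participants is studied for a selection problem in [11].

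Several of our tools have precedents. Limiting the norm of messages is a familiar defense [12], and by itself it explains why $d$ disappears. Kardam [13] screens gradients by empirical Lipschitz ratios. Passivity has been used to analyze flow control [14] and has been enforced online in haptics [15]. Our extrapolated price update and its quadratic energy come from primal-dual splitting [16]–[18]. The new step is to impose the relevant energy inequality on each channel's *increments*, where the coordinator can both verify and repair it.

**Paper Organization:** Section II recalls the allocation problem, and Section III describes the attack and the known guarantee. Section IV states the algorithms and results. All proofs are in the Appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm or the size of a set, $\mathbb B$ for the closed unit ball, and $\mathcal P_{\mathcal C}$ for projection onto $\mathcal C$. Superscripts count rounds. For a family of agent vectors, $\|\theta\|^2=\frac1N\sum_i|\theta_i|^2$. For $z=(\theta,\lambda)$, $\|z\|^2=\|\theta\|^2+|\lambda|^2$. This is the normalization in which the regularized Lagrangian has the $N$-independent modulus used in [1], whose proof takes $N=1$.

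## II. Overview of Primal-Dual Resource Allocation

The nominal problem is
$$
\min_{\theta_i\in\mathcal C_i}\ \frac1N\sum_{i=1}^N f_i(\theta_i)\quad\text{subject to}\quad \frac1N\sum_{i=1}^N\theta_i\in K:=\{x\in\mathbb R^d: g_t(x)\le0,\ t=1,\dots,T\}.
$$
Agent $i$ knows $(f_i,\mathcal C_i)$. The coordinator knows the $g_t$ and the constants below.

**Assumption 1.** Each $\mathcal C_i$ is compact and convex, contains $0$, and has diameter at most $R$. Each $g_t$ is convex on $\mathbb R^d$, with an $L$-Lipschitz gradient of norm at most $B$. Each $f_i$ is convex on $\mathbb R^d$, with a $\beta$-Lipschitz gradient. Here $B,R,\beta>0$ and $L\ge0$.

These are the hypotheses of [1], where smoothness of $f_i$ is part of the Lipschitz assumption on the Lagrangian gradient. Given a price $p^k$, a step size $\tau$ and a regularization parameter $\upsilon>0$, agent $i$ computes
$$
\theta_i^{k+1}=\mathcal P_{\mathcal C_i}\big(\theta_i^k-\tau(\nabla f_i(\theta_i^k)+\upsilon\theta_i^k+p^k)\big). \tag{1}
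$$

## III. Problem Formulation

### A. Attack Scenario

Fix an integer $q=\alpha N$ with $1\le q<N$, and put
$$\delta:=\alpha R .$$
An unknown set $\mathcal A$ of at most $q$ uplinks is compromised. The remaining agents form the honest set $\mathcal H$. The coordinator receives $r_i^k=\theta_i^k$ for $i\in\mathcal H$, and arbitrary, adaptively chosen vectors $r_i^k$ for $i\in\mathcal A$. The downlink is reliable and visible to the attacker.

Attacked agents still consume resources. With $x(\theta):=\frac1N\sum_{i\in\mathcal H}\theta_i$, the goal set in [1] is the robust problem
$$
\min_{\theta_i\in\mathcal C_i,\ i\in\mathcal H}\ \frac1N\sum_{i\in\mathcal H}f_i(\theta_i)\quad\text{subject to}\quad x(\theta)+\frac1N\sum_{j\in\mathcal A}\mathcal C_j\subseteq K. \tag{R}
$$
The analysis there concerns a regularized surrogate. Let $\bar g_t=g_t+\alpha(RB+LR^2/2)$ and $c=(1-\alpha)N/|\mathcal H|\in[1-\alpha,1]$. Let $z^\star=(\theta^\star,\lambda^\star)$ be the saddle point, over $\theta_i\in\mathcal C_i$ and $\lambda\ge0$, of
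$$
\frac1N\sum_{i\in\mathcal H}\Big(f_i(\theta_i)+\frac\upsilon2|\theta_i|^2\Big)+\sum_t\lambda_t\,\bar g_t\big(c\,x(\theta)\big)-\frac\upsilon2|\lambda|^2. \tag{2}
$$
Fix $\bar\lambda\ge0$ such that $\bar g_t\le\upsilon\bar\lambda$ on $R\mathbb B$ for all $t$.

### B. Limitations of the Median-Based Guarantee

**Proposition 1** ([1, Theorem 1]). *Let $\alpha<1/2$ and $\upsilon'=(1-\alpha)\upsilon$, and let the gradient of (2) be $L_\Phi$-Lipschitz. If $\gamma<\upsilon'/(2L_\Phi^2)$ is the step size and $\bar E$ bounds the squared gradient errors, the median-based method satisfies*
$$
\limsup_k\|z^k-z^\star\|^2\le\frac{4/\upsilon'+2\gamma}{\upsilon'-2\gamma L_\Phi^2}\,\bar E .
$$

With the estimates of $\bar E$ in [1, Lemma 2 and Proposition 2], the radius is of order
$$
\frac{T(B+\bar\lambda L)\,\delta}{\upsilon}\sqrt{\frac d{1-2\alpha}}+(1-c)\frac{TB\bar\lambda}{\upsilon}. \tag{3}
$$
The transient falls below $\varepsilon$ in $O((L_\Phi/\upsilon)^2\log(1/\varepsilon))$ rounds. Feasibility for (R) does not follow, because both the estimation error and the regularization allow violations.

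**Running Example.** Take $100$ EVs, of which $10$ are attacked, and $d=T=24$ hourly slots. Let $R=10$ and $g_t(x)=x_t-5$, so that $\delta=B=1$ and $L=0$. With the spread in [1, Proposition 2] set to $R$, the radius given by Proposition 1 exceeds $1000/\upsilon$.

## IV. Minimax-Optimal Resilient Algorithms

### A. The Energy Test

The coordinator stores a vector $\hat\theta_i^k$ for each channel. Write
$$
y^k=\frac1N\sum_{i=1}^N\hat\theta_i^k,\qquad \Delta_i^k=\hat\theta_i^k-\hat\theta_i^{k-1},\qquad \pi^k=p^k-p^{k-1}.
$$
For $k\ge1$, a proposed increment $\Delta$ *passes the test* if
$$
(1+\tau\upsilon)|\Delta|^2+\tfrac12|\Delta-\Delta_i^k|^2+2\tau\langle\Delta,\pi^k\rangle\le(1-\tau\upsilon)|\Delta_i^k|^2. \tag{4}
$$
The algorithm takes as input a convex penalty $\Psi$ on $\mathbb R^d$ with an $\ell$-Lipschitz gradient. Set
$$
\kappa=2+\frac\beta\upsilon+\sqrt{\frac\ell\upsilon},\qquad \tau=\frac1{\kappa\upsilon}.
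$$

**Algorithm 1 (Energy-tested primal-dual method).** Start from $\theta_i^0=\hat\theta_i^0=0$ and $p^0=\nabla\Psi(0)$. For $k=0,1,\dots$:

1. *Agents.* Each agent computes (1) and reports the result.
2. *Screening.* The coordinator sets $\hat\theta_i^{k+1}=r_i^{k+1}$ if $|r_i^{k+1}|\le R$ and, when $k\ge1$, the increment $r_i^{k+1}-\hat\theta_i^k$ passes (4). Otherwise it sets $\hat\theta_i^{k+1}=\hat\theta_i^k$.
3. *Pricing.* The coordinator broadcasts $p^{k+1}=\nabla\Psi(w^{k+1})$, where
$$
w^{k+1}=\arg\min_w\Big\{2\tau\Psi(w)+\tfrac12\big|w-(2y^{k+1}-y^k+2\tau p^k)\big|^2\Big\}. \tag{5}
$$

Screening takes $O(Nd)$ time and memory. Problem (5) is solved locally, without communication.

**Lemma 1.** *Every honest report is accepted. For every channel $i$ and every $k\ge1$, the stored increment $\Delta_i^{k+1}$ satisfies (4).*

Appendix A gives the proof. Forged reports need not come from any cost function, but after screening they dissipate energy as honest reports do. This is enough for convergence.

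**Proposition 2.** *Under Assumption 1 and any attack, $(\hat\theta^k,y^k,p^k)$ has a limit, and*
$$
\|\hat\theta^k-\hat\theta^\infty\|\le30\kappa R\,e^{-k/(5\kappa)}. \tag{6}
$$
*The limit satisfies $p^\infty=\nabla\Psi(y^\infty)$ and $y^\infty=x(\theta^\infty)+u$ with $|u|\le R|\mathcal A|/N$. For $i\in\mathcal H$,*
$$
\theta_i^\infty=\arg\min_{\theta\in\mathcal C_i}\big\{f_i(\theta)+\tfrac\upsilon2|\theta|^2+\langle p^\infty,\theta\rangle\big\}. \tag{7}
$$

The proof is in Appendix B. The whole lasting effect of an attack is thus one vector $u\in\delta\mathbb B$.

### B. Optimal Distance to the Saddle Point

To approximate $z^\star$, choose
$$
\Psi(y)=\max_{\lambda\in[0,\bar\lambda]^T}\Big\{\sum_t\lambda_t\bar g_t(y)-\frac\upsilon2|\lambda|^2\Big\},\qquad \ell=T\Big(\frac{B^2}\upsilon+\bar\lambda L\Big). \tag{8}
$$
The output is $z^k=((\theta_i^k)_{i\in\mathcal H},\lambda^k)$, where $\lambda_t^k=[\bar g_t(y^k)]_+/\upsilon$. With $B_1=B+\min\{L\delta/8,B\}$, define
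$$
\mathcal R(\Lambda)=\frac{\delta}{2\upsilon}\Big(\sqrt T B_1+\sqrt{TB_1^2+\upsilon\Lambda L}\Big).
$$

**Theorem 1.** *Let Assumption 1 hold. For every $\alpha<1$ and every attack, Algorithm 1 with the penalty (8) converges to a point $z^\infty$, and*
$$
\|z^k-z^\infty\|\le30\kappa^2R\,e^{-k/(5\kappa)},\qquad
\|z^\infty-z^\star\|\le\mathcal R\Big(\sum_t\lambda_t^\star\Big)+2(1-c)|\lambda^\star|.
$$
*The last term vanishes when $|\mathcal A|=q$.*

Appendix C gives the proof. To compare with (3), let $\upsilon\le B$. Since $\lambda_t^\star\le\bar\lambda$, the new radius is at most
$$3\sqrt T(B+\bar\lambda L)\delta/\upsilon+2(1-c)\sqrt T\bar\lambda .$$
The first term of (3) thus improves by a factor of order at least $\sqrt{Td/(1-2\alpha)}$, and the second by a factor of order $\sqrt TB/\upsilon$. For the rate, Assumption 1 yields a constant $L_\Phi$ of order $\beta+\upsilon+\sqrt TB+T\bar\lambda L$. For this constant, $\kappa=O(L_\Phi/\upsilon)$.

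We next allow arbitrary *protocols*. They may be randomized, and the coordinator may exchange messages of any size with the agents, including entire cost functions. Define
$$
\mathcal E(\Lambda)=\inf_{\text{protocols}}\ \sup\ \limsup_k\ \mathbb E\|z^k-z^\star\|.
$$
The supremum runs over all attacks and all instances satisfying Assumption 1, for any $\beta$, with $|\mathcal A|=q$ and $\sum_t\lambda_t^\star\le\Lambda$. Theorem 1 gives $\mathcal E(\Lambda)\le\mathcal R(\Lambda)$.

**Theorem 2.**

*(a) If $\alpha\le1/2$ and $\Lambda\ge2TB\delta/\upsilon$, then $\mathcal E(\Lambda)\ge\sqrt TB\delta/\upsilon$. In particular, for affine constraints ($L=0$),*
$$
\mathcal E(\Lambda)=\mathcal R(\Lambda)=\frac{\sqrt T\,B\,\alpha R}{\upsilon}.
$$

*(b) For all $B,L,R,M>0$ and $\varepsilon\in(0,1)$ there is $\varepsilon_0>0$ such that, whenever $\alpha,\upsilon\le\varepsilon_0$, $d\ge2$ and $T\ge1$,*
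$$
\mathcal E(TM/\upsilon)\ge(1-\varepsilon)\,\mathcal R(TM/\upsilon).
$$

The proof is in Appendix D. In (b) the multipliers have size $M/\upsilon$. This is the scale of the multiplier bound in [1], and it is the scale at which curvature contributes to the leading term of $\mathcal R$.

**Running Example (continued).** Theorem 1 gives the radius $\sqrt{24}/\upsilon<4.9/\upsilon$.

### C. Optimal Safe Allocation

We now return to (R), without the tightening or the regularization in (2). Define the welfare
$$W(\theta)=\frac1N\sum_{i\in\mathcal H}\big(f_i(0)-f_i(\theta_i)\big).$$
Let $W^\star$ be its maximum over the feasible set of (R). This is the welfare available to a coordinator who knows $\mathcal A$ and all private data.

A protocol is *safe* if its allocation $a^k=(a_i^k)_{i\in\mathcal H}$ is almost surely feasible for (R) in every round. It has *ratio* $\rho$ if $\liminf_k\mathbb E\,W(a^k)\ge\rho W^\star$. Both properties must hold for all private data and all attacks, with $K$, $N$, $q$ and $R$ fixed. Let
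$$
s=\sup\{r\ge0:r\mathbb B\subseteq K\}.
$$
We assume $\delta\le s<R$. If $s\ge R$, the constraints are vacuous. If $\delta\mathbb B\not\subseteq K$, the attacked agents alone can violate them.

The next algorithm solves a *relaxed* problem and then scales all requests by a common factor.

**Algorithm 2 (Rationed primal-dual method).** Start with the zero allocation. For phases $j=1,2,\dots$:

1. Run Algorithm 1 with $\upsilon=2^{-j}$, $\ell=2^j$ and $\Psi=\frac\ell2\operatorname{dist}^2(\cdot,K+\delta\mathbb B)$. Stop after $k_j=\lceil5\kappa_j\ln(30\kappa_j2^j)\rceil$ rounds, where $\kappa_j=2+(\beta+1)2^j$. The iterates are only requests, and the previous allocation stays in force during the phase.
2. Let $\theta_i$ and $y$ be the last iterates. Allocate $a_i=\rho_j\theta_i$ by broadcasting
$$
\rho_j=\frac{s-\delta}{\min\{s+\delta+\operatorname{dist}(y,K),\ R-\delta\}}. \tag{9}
$$

**Theorem 3.** *Let Assumption 1 hold. For every $K$, $N$ and $q$ with $\delta\le s<R$, the largest ratio of a safe protocol is*
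$$
\rho^\star=\frac{s-\alpha R}{\min\{s+2\alpha R,\ (1-\alpha)R\}}.
$$
*More precisely:*

*(a) Algorithm 2 is safe, and $W(a^k)\ge\rho^\star W^\star-O(\log k/k)$. The implied constant depends only on $R$, $s$, $\beta$ and $G:=\max_{i\in\mathcal H}\max_{\mathcal C_i}|\nabla f_i|$.*

*(b) No safe protocol has a ratio above $\rho^\star$, even if the costs are linear and $|\mathcal A|=q$ is known.*

Appendices E and F prove the two parts. The optimal ratio depends on the constraints only through $s$.

**Running Example (continued).** Here $s=5$. A safe protocol can guarantee $4/7$ of the fully informed welfare, and no more.

### D. Remarks

- The minimization (5) can be replaced by $p^{k+1}=\nabla\Psi(y^{k+1})$. Proposition 2 and Theorem 1 then hold with $\kappa=2+(\beta+\ell)/\upsilon$ and the same radius (Appendix B).
- Prices alone cannot attain $\rho^\star$ in general. Suppose $N>2q$ and $\delta<s\le2\delta$. Then a safe protocol whose allocations are best responses to a common price has no positive ratio (Appendix F), although $\rho^\star>0$.
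- Our guarantees are worst-case. A median can do better when the honest agents are nearly identical, but this has a cost. In the setting of Theorem 2(a) with $L=0$, a protocol that is exact for identical honest agents has at least twice the minimax error (Appendix D).
- We do not claim that the number of rounds, or the term $2(1-c)|\lambda^\star|$, is optimal. The dynamic attack of [1] is a separate model and is not treated here.

## V. Conclusion

Testing one inequality per channel reduces an adaptive static impersonation attack to a fixed shift of the aggregate demand. This reduction gives convergence for any fraction of compromised uplinks. It also leads to the minimax distance to the regularized saddle point, and to the optimal welfare ratio among always-feasible protocols.

## Appendix

We use the following fact [19, Theorem 2.1.5]. If $F$ is convex on $\mathbb R^d$ with an $L_F$-Lipschitz gradient, and $D=\nabla F(y')-\nabla F(y)$, then
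$$
F(y')\ge F(y)+\langle\nabla F(y),y'-y\rangle+\frac{|D|^2}{2L_F},\qquad \langle D,y'-y\rangle\ge\frac{|D|^2}{L_F}. \tag{10}
$$
If $L_F=0$, then $D=0$ and the quotients are read as zero.

### A. Proof of Lemma 1

Let $i\in\mathcal H$. The norm condition holds because $\mathcal C_i\subseteq R\mathbb B$, so the first report is accepted. Suppose that all reports up to round $k\ge1$ were accepted. Put
$$\Delta=\theta_i^k-\theta_i^{k-1},\qquad \Delta'=\theta_i^{k+1}-\theta_i^k,\qquad D=\nabla f_i(\theta_i^k)-\nabla f_i(\theta_i^{k-1}).$$
Projections satisfy $|\mathcal Pa-\mathcal Pb|^2\le\langle\mathcal Pa-\mathcal Pb,a-b\rangle$. Hence (1) gives
$$
|\Delta'|^2\le(1-\tau\upsilon)\langle\Delta',\Delta\rangle-\tau\langle\Delta',D\rangle-\tau\langle\Delta',\pi^k\rangle .
$$
By (10),
$$-\langle\Delta',D\rangle\le-|D|^2/\beta+|D||\Delta'-\Delta|\le\tfrac\beta4|\Delta'-\Delta|^2.$$
Substitute this bound and the identity $2\langle\Delta',\Delta\rangle=|\Delta'|^2+|\Delta|^2-|\Delta'-\Delta|^2$ to obtain
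$$
(1+\tau\upsilon)|\Delta'|^2+\big(1-\tau\upsilon-\tfrac{\tau\beta}2\big)|\Delta'-\Delta|^2+2\tau\langle\Delta',\pi^k\rangle\le(1-\tau\upsilon)|\Delta|^2 .
$$
Since $\tau(2\upsilon+\beta)\le1$, the report passes (4). This completes the induction.

On an arbitrary channel, an accepted increment satisfies (4) by definition. A rejection stores the increment $0$, which satisfies (4) because $\tau\upsilon\le1/2$. ∎

### B. Proof of Proposition 2

Here $\|\cdot\|$ runs over all $N$ channels. Put $\bar\Delta^k=y^k-y^{k-1}$, so that $|\bar\Delta^k|\le\|\Delta^k\|$. Fix $k\ge1$. Unprimed symbols refer to round $k$ and primed symbols to round $k+1$.

Averaging (4) over the channels and dividing by $\tau$ gives
$$
\frac{\|\Delta'\|^2-\|\Delta\|^2}\tau+\upsilon\|\Delta'\|^2+\frac{\|\Delta'-\Delta\|^2}{2\tau}+2\langle\bar\Delta',\pi\rangle\le0. \tag{11}
$$
The optimality condition of (5) is
$$
2\tau\pi^k=y^k+\bar\Delta^k-w^k\qquad(k\ge1). \tag{12}
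$$
Thus $2\tau(\pi'-\pi)=2\bar\Delta'-\bar\Delta-(w'-w)$. Take the inner product with $2\pi'$, and use $\langle\pi',w'-w\rangle\ge|\pi'|^2/\ell$ from (10):
$$
2\tau\big(|\pi'|^2-|\pi|^2+|\pi'-\pi|^2\big)+\tfrac2\ell|\pi'|^2\le2\langle2\bar\Delta'-\bar\Delta,\pi'\rangle. \tag{13}
$$

Define
$$S=\|\Delta\|^2/\tau+2\tau|\pi|^2,\qquad V=S-2\langle\bar\Delta,\pi\rangle.$$
Since $2|\langle\bar\Delta,\pi\rangle|\le S/\sqrt2$, we have $S/4\le V\le2S$. The sum of (11) and (13) rearranges to
$$
V'+\upsilon\|\Delta'\|^2+\tfrac2\ell|\pi'|^2+\Big[\frac{\|\Delta'-\Delta\|^2}{2\tau}+2\tau|\pi'-\pi|^2-2\langle\bar\Delta'-\bar\Delta,\pi'-\pi\rangle\Big]\le V .
$$
The bracket is nonnegative by Young's inequality. Since $\tau^2\upsilon\ell\le1$, we also have $\upsilon\|\Delta'\|^2+\frac2\ell|\pi'|^2\ge S'/\kappa\ge V'/(2\kappa)$. As $\kappa\ge2$, it follows that
$$
V'\le\big(1+\tfrac1{2\kappa}\big)^{-1}V\le e^{-2/(5\kappa)}V .
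$$

In the first round, $\|\Delta^1\|\le R$ and $2\tau\pi^1=2y^1-w^1$. Monotonicity of $\nabla\Psi$ gives $\langle\pi^1,w^1\rangle\ge0$, so $\tau|\pi^1|\le R$. Hence $\tau S^1\le3R^2$, and
$$
\|\Delta^k\|^2+2\tau^2|\pi^k|^2=\tau S^k\le24R^2e^{-2(k-1)/(5\kappa)} .
$$
The increments are therefore summable. Their tail sum gives (6), because $(1-e^{-1/(5\kappa)})^{-1}\le5\kappa+1\le6\kappa$.

By (12), $w^k\to y^\infty$, so $p^k\to\nabla\Psi(y^\infty)$. All stored vectors lie in $R\mathbb B$, and the honest ones equal the true iterates. This gives the claim about $u$. Passing to the limit in (1) gives the optimality condition of (7). ∎

*The variant in Section IV-D.* If $p^k=\nabla\Psi(y^k)$, then (10) gives
$$\langle\bar\Delta',\pi\rangle\ge|\pi|^2/\ell-|\pi||\bar\Delta'-\bar\Delta|\ge-\tfrac\ell4\|\Delta'-\Delta\|^2.$$
With the larger $\kappa$ we have $\tau\ell\le1$, so (11) yields $(1+1/\kappa)\|\Delta'\|^2\le\|\Delta\|^2$. Summing the increments and passing to the limit gives the same conclusions.

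### C. Proof of Theorem 1

*Convergence.* The function (8) is a maximum of convex functions. Its gradient is $\sum_t\lambda_t(y)\nabla g_t(y)$, where $\lambda_t(y)$ is $\bar g_t(y)/\upsilon$ clipped to $[0,\bar\lambda]$. This gradient is $\ell$-Lipschitz, so Proposition 2 applies. On $R\mathbb B$ we have $\lambda_t(y)=[\bar g_t(y)]_+/\upsilon$. Also
$$|\lambda^k-\lambda^\infty|\le(\sqrt TB/\upsilon)\,|y^k-y^\infty|\qquad\text{and}\qquad 1+TB^2/\upsilon^2\le\kappa^2.$$
The first bound now follows from (6).

*Reduction to a fixed shift.* Drop the superscript $\infty$. Put $x=x(\theta)$, $x^\star=x(\theta^\star)$, $y^\star=cx^\star$ and $\mu=c\lambda^\star$. The saddle point conditions of (2) say that $\lambda_t^\star=[\bar g_t(y^\star)]_+/\upsilon$, and that $\theta_i^\star$ satisfies (7) with the price $p^\star=\sum_t\mu_t\nabla g_t(y^\star)$. Adding the variational inequalities for $\theta_i$ and $\theta_i^\star$ and summing over $\mathcal H$ gives
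$$\upsilon\|\theta-\theta^\star\|^2\le-\langle p-p^\star,x-x^\star\rangle.$$
Let $v=u+(1-c)x^\star$. Then $y-y^\star=x-x^\star+v$, and
$$
|v|\le R\frac{|\mathcal A|}N+(1-c)R\frac{|\mathcal H|}N=\delta .
$$
Consequently,
$$
\upsilon\|\theta-\theta^\star\|^2+\langle p-p^\star,y-y^\star\rangle\le\delta\,|p-p^\star|. \tag{14}
$$

*The left side of (14).* Set
$$\omega=\lambda-\mu,\qquad m_t=\tfrac12(\lambda_t+\mu_t),\qquad D_t=\nabla g_t(y)-\nabla g_t(y^\star),\qquad \eta=(1-c)|\lambda^\star|.$$
Apply the first inequality of (10) to $g_t$ at $y$ with weight $\lambda_t$, and at $y^\star$ with weight $\mu_t$. This gives
$$
\langle p-p^\star,y-y^\star\rangle\ge\sum_t\omega_t\big(\bar g_t(y)-\bar g_t(y^\star)\big)+\sum_tm_t\frac{|D_t|^2}L .
$$
Write $\bar g_t(y)=\upsilon\lambda_t-n_t$ and $\bar g_t(y^\star)=\upsilon\lambda_t^\star-n_t^\star$. Here $n_t,n_t^\star\ge0$ and $\lambda_tn_t=\mu_tn_t^\star=0$, so
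$$\omega_t(n_t^\star-n_t)=\lambda_tn_t^\star+\mu_tn_t\ge0.$$
The first sum is therefore at least $\upsilon\langle\omega,\lambda-\lambda^\star\rangle\ge\upsilon(|\omega|^2-\eta|\omega|)$.

*The right side of (14).* We have
$$
p-p^\star=\sum_t\omega_t\frac{\nabla g_t(y)+\nabla g_t(y^\star)}2+\sum_tm_tD_t ,
$$
so $|p-p^\star|\le\sqrt TB|\omega|+\sum_tm_t|D_t|$.

*Conclusion.* Let $\Lambda=\sum_t\lambda_t^\star$. Since $|D_t|\le2B$ and $m_t=\mu_t+\omega_t/2$,
$$
\delta|D_t|-\frac{|D_t|^2}L\le\min\Big\{\frac{L\delta^2}4,\,2B\delta\Big\},\qquad \sum_tm_t\le\Lambda+\frac{\sqrt T}2|\omega| .
$$
Put $E=(\|\theta-\theta^\star\|^2+|\omega|^2)^{1/2}$. Substituting these estimates into (14) gives
$$
E^2\le\Big(\frac{\sqrt TB_1\delta}\upsilon+\eta\Big)E+\frac{\Lambda L\delta^2}{4\upsilon}.
$$
For $\eta=0$, the larger root of this quadratic is $\mathcal R(\Lambda)$. The root is $1$-Lipschitz in the linear coefficient, so $E\le\mathcal R(\Lambda)+\eta$. Finally, $\|z-z^\star\|\le E+\eta$. ∎

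### D. Proof of Theorem 2

*Simulation.* Fix a protocol and a profile $(f_i,\mathcal C_i)_{i\le N}$. Call its execution without an attack the *reference run*. For any set $\mathcal A$ of size $q$, the attacker can simulate the agents of $\mathcal A$ using the data of this profile. The variables of the coordinator and of the honest agents then have the same joint law as in the reference run, whatever the true data of the attacked agents are.

We use two groups $\mathcal G_+,\mathcal G_-$ of $q$ agents each, and $N-2q$ further agents. Let $e_1,e_2$ be coordinate vectors. Agents in $\mathcal G_\pm$ have the segment $[0,\pm Re_1]$ as their set and $\mp Z\langle e_1,\theta\rangle$ as their cost. We take $Z$ so large that their response (7) is $\pm Re_1$ at each of the prices below.

In instance $\pm$, the set $\mathcal A=\mathcal G_\mp$ is simulated, and $c=1$. Let $\lambda_\pm$ be the optimal multipliers of the two instances. The law of $\lambda^k$ is the same in both, so the two expected errors sum to at least $|\lambda_+-\lambda_-|$ in every round. Hence
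$$
\mathcal E\ge\tfrac12|\lambda_+-\lambda_-|. \tag{15}
$$
We specify $\bar g_t$ directly, since it differs from $g_t$ by a known constant.

*(a)* Give the further agents the data of $\mathcal G_+$, and take $\bar g_t(x)=B(x_1-(1-3\alpha)R)$ for all $t$. The saddle point conditions hold with honest aggregates $(1-\alpha)Re_1$ in instance $+$ and $(1-3\alpha)Re_1$ in instance $-$. Thus $\lambda_{+,t}=2B\delta/\upsilon$ and $\lambda_{-,t}=0$, and (15) gives the claim.

The honest agents of instance $+$ are identical. A protocol with zero asymptotic error there has error at least $2\sqrt TB\delta/\upsilon$ in instance $-$. This proves the third remark of Section IV-D.

*(b)* Let $\Gamma=\frac12(B+\sqrt{B^2+ML})$. As $\alpha\to0$, uniformly in $T$ and $\upsilon$,
$$\mathcal R(TM/\upsilon)=(1+o(1))\sqrt T\,\Gamma\delta/\upsilon.$$
Fix $\xi$ with $(1-\varepsilon)\Gamma<B\xi<\Gamma$. Then $B^2\xi(1-\xi)+ML/4>0$. So we can fix a small $\vartheta>0$ with
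$$
B^2\xi(\cos\vartheta-\xi)+ML/4>0. \tag{16}
$$
Let $n=e_1\cos\vartheta+e_2\sin\vartheta$. Let $h\in\operatorname{span}(e_1,e_2)$ satisfy $\langle e_1,h\rangle=1/2$ and $\langle n,h\rangle=\xi$.

Put $B_0=B-L\delta$ and $M_0=M-B_0\xi\delta$. Let $\phi$ be the even function on $\mathbb R$ with $\phi'(r)=L\max\{-\delta,\min\{r,\delta\}\}$ and $\phi(\pm\delta/2)=0$. For all $t$, set
$$
\bar g_t(x)=M_0+B_0\langle n,x\rangle+\phi(x_1).
$$
For small $\alpha$, these functions satisfy Assumption 1. At the points $y_\pm=\pm\delta h$ they give the multipliers
$$\lambda_{\pm,t}=(M_0\pm B_0\xi\delta)/\upsilon\in[0,M/\upsilon].$$
The corresponding prices are $p_\pm=T\lambda_{\pm,1}(B_0n\pm\frac{L\delta}2e_1)$. Write them as $p_\pm=\bar p\pm\pi$, where
$$
\pi=\frac{T\delta}\upsilon\Big(B_0^2\xi\,n+\frac{M_0L}2e_1\Big).
$$

It remains to choose the further agents so that $y_\pm$ are the honest aggregates. Let $b=\delta(e_1-h)/(1-2\alpha)$ and $v=\pi-\upsilon b$. Then
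$$
\langle v,b\rangle=\frac{\delta^2}{1-2\alpha}\Big[\frac T\upsilon\Big(B_0^2\xi(\cos\vartheta-\xi)+\frac{M_0L}4\Big)-\frac{\upsilon|e_1-h|^2}{1-2\alpha}\Big].
$$
By (16), for small $\alpha$ and $\upsilon$ we have $\langle v,b\rangle>0$ for every $T\ge1$. We also have $|b|\le R/2$. Give each further agent the set $\frac R2\mathbb B$ and the convex quadratic cost
$$
f(\theta)=-\langle\bar p,\theta\rangle+\frac{\langle v,\theta\rangle^2}{2\langle v,b\rangle}.
$$
Since $\nabla f(\mp b)\mp\upsilon b+p_\pm=0$, its response to $p_\pm$ is $\mp b$. The honest aggregate in instance $\pm$ is therefore $\pm\delta e_1\mp(1-2\alpha)b=y_\pm$, and all saddle point conditions hold.

By (15), $\mathcal E(TM/\upsilon)\ge\sqrt TB_0\xi\delta/\upsilon$. Since $B_0\xi\to B\xi>(1-\varepsilon)\Gamma$ as $\alpha\to0$, the claim follows. ∎

### E. Proof of Theorem 3(a)

*Safety.* Every $u'\in\frac1N\sum_{j\in\mathcal A}\mathcal C_j$ satisfies $|u'|\le\alpha'R\le\delta$, where $\alpha'=|\mathcal A|/N$. The zero allocation is therefore feasible.

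At the end of a phase, write $\rho=\rho_j\in[0,1)$ and $x=x(\theta)$. We have $\rho\theta_i\in\mathcal C_i$ by convexity, and we must show that $\rho x+u'\in K$. If the minimum in (9) equals $R-\delta$, then
$$
|\rho x+u'|\le\rho(1-\alpha')R+\alpha'R\le\rho(R-\delta)+\delta=s .
$$
Otherwise, let $x_K=\mathcal P_K(y)$. Since $|x-y|\le\delta$,
$$
|\rho(x-x_K)+u'|\le\rho\big(\delta+\operatorname{dist}(y,K)\big)+\delta=(1-\rho)s .
$$
Hence $\rho x+u'\in\rho K+(1-\rho)s\mathbb B\subseteq K$.

*Welfare at the limit.* For the analysis, continue phase $j$ forever with arbitrary forged reports. Let $\theta^\infty$, $y^\infty=x^\infty+u$ and $p$ be the limits in Proposition 2. Then $p=\ell(y^\infty-\hat y)$, where $\hat y$ is the projection of $y^\infty$ onto $K+\delta\mathbb B$. For every $x'\in K$ we have $x'+u\in K+\delta\mathbb B$, so
$$
\langle p,x^\infty-x'\rangle=\langle p,y^\infty-\hat y\rangle+\langle p,\hat y-(x'+u)\rangle\ge0. \tag{17}
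$$
An optimizer of (R) has its honest aggregate in $K$, because $0\in\mathcal C_i$ for all $i\in\mathcal A$. Comparing $\theta^\infty$ with this optimizer in (7), and using (17), gives
$$
W(\theta^\infty)\ge W^\star-\upsilon R^2/2 .
$$
Comparing instead with $0$, and using (17) for all $x'\in s\mathbb B$, gives
$$
GR\ge W(\theta^\infty)\ge\langle p,x^\infty\rangle\ge s|p| .
$$
Therefore $\operatorname{dist}(y^\infty,K)\le\delta+|p|/\ell\le\delta+GR/(s\ell)$.

*Welfare at the end of the phase.* By (6) and the choice of $k_j$, both $\|\theta-\theta^\infty\|$ and $|y-y^\infty|$ are at most $R2^{-j}$. So $\operatorname{dist}(y,K)\le\delta+\zeta$, where $\zeta=R(1+G/s)2^{-j}$. It follows from (9) that
$$\rho_j\ge\frac{\rho^\star}{1+\zeta/s}\ge\rho^\star-\frac\zeta s.$$
Since $W$ is concave, $W(0)=0$ and $0\le W(\theta^\infty)\le GR$,
$$
W(\rho_j\theta)\ge\rho_jW(\theta^\infty)-GR2^{-j}\ge\rho^\star W^\star-\Big(\frac{R^2}2+\frac{GR^2}s\Big(1+\frac Gs\Big)+GR\Big)2^{-j}.
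$$
If exactly $j\ge1$ phases are complete at round $k$, then
$$\kappa_j\le k<k_1+\dots+k_{j+1}=O(\kappa_j\log\kappa_j).$$
Thus $2^{-j}=O((\beta+1)\log k/k)$. ∎

### F. Proof of Theorem 3(b)

The closed convex set $K$ has a boundary point $se$ with $|e|=1$. A supporting hyperplane at this point also supports $s\mathbb B$, so $K\subseteq\{x:\langle e,x\rangle\le s\}$.

Put $b=Ns/R\ge q$, $n=N-q$ and $q'=\min\{q,n\}$. Fix $Z>1$ and consider the following profile.

- Agents $1,\dots,n$ are *consumers*. Consumer $i$ has the set $[0,Re]$ and the cost $-\frac NRv_i\langle e,\theta\rangle$, where $v_i=Z^{q'-i+1}$ for $i\le q'$ and $v_i=1$ otherwise.
- The other $q$ agents are *suppliers*, with the set $[-Re,0]$ and zero cost.

Take a safe protocol with ratio $\rho\ge0$. Let $t_i^kRe$ be the allocation of consumer $i$ in the reference run, so that $t_i^k\in[0,1]$. When honest, this consumer contributes $v_it_i^k$ to the welfare. We apply the simulation of Appendix D to three kinds of instances, each with $|\mathcal A|=q$.

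1. Let $\mathcal A$ be the suppliers, and let their true sets be $[0,Re]$. Safety gives, almost surely,
$$
\sum_{i\le n}t_i^k\le b-q. \tag{18}
$$

2. For $j\le q'$, let $\mathcal A$ consist of consumers $1,\dots,j-1$ and $q-j+1$ suppliers, all with true set $\{0\}$. Since $b\ge1$, serving only consumer $j$ is feasible, so $W^\star\ge v_j$. The protocol's welfare is at most $v_j(t_j^k+N/Z)$. Hence
$$\liminf_k\mathbb E\,t_j^k\ge\rho-N/Z.$$

3. If $n>q$, let $\mathcal A=\{1,\dots,q\}$, again with true sets $\{0\}$. Put $m=\min\{n-q,b+q\}$. In units of $Re$, the remaining consumers can take a total of $m$ while the suppliers provide $\min\{q,m\}$. The net demand lies in $[0,b]$ and is feasible, so $W^\star\ge m$. Hence
$$\liminf_k\mathbb E\sum_{q<i\le n}t_i^k\ge\rho m.$$

Adding the bounds in items 2 and 3 and using (18) gives
$$
\rho\min\{n,b+2q\}-qN/Z\le b-q .
$$
Letting $Z\to\infty$ yields $\rho\le(b-q)/\min\{n,b+2q\}=\rho^\star$. ∎

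*The second remark of Section IV-D.* Suppose that $N>2q$ and $b\le2q$, and that every allocation minimizes $f_i+\langle p^k,\cdot\rangle$ over $\mathcal C_i$ for a common price $p^k$. If $t_i^k>0$ for some consumer $i>q$, then $\langle p^k,e\rangle\le N/R$, and so $t_1^k=\dots=t_q^k=1$. This contradicts (18). The welfare in item 3 is therefore zero, although $W^\star>0$ there.
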